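\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{A Cauchy--Schwarz proof of recoverability for Holevo's just-as-good fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde strengthened the data processing inequality for Holevo's just-as-good
fidelity by a term that is cubic in the error of the Petz recovery map. I give
a short algebraic proof, in the same finite-dimensional setting. The data
processing gap is a diagonal entry of a positive semi-definite form, and the
recovery bound is the Cauchy--Schwarz inequality for that form. The argument
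applies to a state supported within the support of a positive semi-definite
reference operator, and it gives the coefficient $\sqrt{\lambda}/32$, where
$\lambda$ is the smallest non-zero eigenvalue of the reference. This improves
on Wilde's coefficient whenever the reference has trace at least one, and so
for all pairs of states that meet the support condition. For references of
small trace, the published inequality fails because of a normalization slip,
and I prove its corrected form. An appendix treats general quantum channels.
\end{abstract}

\section{Introduction}

In 1972, Holevo showed that the quantity
\begin{equation}
F_H(\rho,\sigma)\equiv\big[\Tr\{\rho^{1/2}\sigma^{1/2}\}\big]^2
\end{equation}
controls the trace distance between two states from above and from below
\cite{H72}. It is now called his just-as-good fidelity. As one of Petz's
quasi-entropies, it obeys a data processing inequality \cite{P86}. For a
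partial trace, this says that the gap
\begin{equation}
\delta\equiv\sqrt{F_H}(\rho_A,\sigma_A)-\sqrt{F_H}(\rho_{AB},\sigma_{AB})
\end{equation}
is non-negative.

Wilde \cite{W18} showed that a small gap forces $\rho_{AB}$ to be close to
$\mathcal{R}^\sigma(\rho_A)$, where
\begin{equation}
\mathcal{R}^\sigma(X)\equiv\sigma_{AB}^{1/2}
\big[\sigma_A^{-1/2}X\sigma_A^{-1/2}\otimes I_B\big]\sigma_{AB}^{1/2}
\end{equation}
is the Petz recovery map \cite{P86b,P88}. For a density operator $\rho_{AB}$
and a positive definite $\sigma_{AB}$, his inequality reads
\begin{equation}
\delta\geq\frac{\pi^2}{432}\,
\frac{\lambda_{\min}(\sigma_{AB})}{\Tr\{\sigma_A\}}
\big\Vert\mathcal{R}^\sigma(\rho_A)-\rho_{AB}\big\Vert_1^3 .
\label{eq:wilde}
\end{equation}

The purpose of this paper is to give an elementary proof of the following
statement.

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be finite-dimensional, let $\rho_{AB}$ be a density operator,
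and let $\sigma_{AB}\geq0$ satisfy
$\supp(\rho_{AB})\subseteq\supp(\sigma_{AB})$. Let $\lambda$ be the smallest
non-zero eigenvalue of $\sigma_{AB}$. Then
\begin{equation}
\delta\geq\frac{\sqrt{\lambda}}{32}
\big\Vert\mathcal{R}^\sigma(\rho_A)-\rho_{AB}\big\Vert_1^3 .
\label{eq:main}
\end{equation}
\end{theorem}

Since $\lambda\leq\Tr\{\sigma_A\}$ and $32\pi^2<432$, we have
\begin{equation}
\frac{\sqrt{\lambda}}{32}\geq
\frac{\pi^2}{432}\,\frac{\lambda}{\sqrt{\Tr\{\sigma_A\}}} .
\label{eq:compare}
\end{equation}
Thus \eqref{eq:main} implies \eqref{eq:wilde} whenever $\Tr\{\sigma_A\}\geq1$,
and in particular whenever $\sigma_{AB}$ is a state. Some condition on the
trace is unavoidable: \eqref{eq:wilde} is stated in \cite{W18} without one,
but it is false for references of small trace (see Section~\ref{sec:app}). The
coefficient that the argument of \cite{W18} actually establishes is the
right-hand side of \eqref{eq:compare}, and Theorem~\ref{thm:main} yields that
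corrected inequality for every value of the trace.

The proof in \cite{W18} adapts a method of Carlen and Vershynina \cite{CV17},
who also applied it to a broad class of quasi-entropies \cite{CV18}. One writes
both the gap and the recovery error as integrals of resolvents of relative
modular operators, cuts off the integral, estimates the pieces separately, and
optimizes the cutoff. Gao and Wilde refined this method and returned to $F_H$
in \cite[Theorem~4.7 and Example~4.8]{GW20}. They replaced the norm of the
relative modular operator in the prefactor by a Petz--R\'enyi quantity of order
two. These are the closest results that I know. Bounds for the Petz map have
been obtained by other means for different divergences, namely the sandwiched
R\'enyi divergence of order two \cite{CS21,B23} and the relative entropy
\cite{Y26}.

The proof given here has no integral, resolvent, cutoff, or optimization. Its
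starting point is that data processing remains true when an arbitrary operator
is inserted into the trace, so that $\delta=G(I,I)$ for a positive
semi-definite form $G$. For $K=\rho_A^{1/2}\sigma_A^{-1/2}$, a single identity
shows that $\operatorname{Re}G(I,K)$ is exactly quadratic in a
Hilbert--Schmidt recovery error, while $G(K,K)$ is at most linear in it. The
inequality $|G(I,K)|^2\leq G(I,I)\,G(K,K)$ then gives the cubic bound. This
step is the contribution of the paper. The positivity of $G$ is classical, and
the passage from the Hilbert--Schmidt norm to the trace norm is
\cite[Lemma~2.2]{CV17}. I prove both below.

Section~\ref{sec:back} fixes notation, Section~\ref{sec:gen} shows that $G$ is
positive, and Section~\ref{sec:app} deduces Theorem~\ref{thm:main}. The
appendix passes from partial traces to arbitrary channels.

\section{Background and Notation}\label{sec:back}

All spaces are finite-dimensional, and negative powers are taken on the
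support. I write $\langle X,Y\rangle\equiv\Tr\{X^\dag Y\}$ for the
Hilbert--Schmidt inner product and $\Vert\cdot\Vert_p$ for the Schatten norms.
When an operator $X$ on $A$ multiplies an operator on $AB$, it stands for
$X\otimes I_B$. For example, $\Tr\{X\rho_{AB}\}=\Tr\{X\rho_A\}$.

Apart from the Cauchy--Schwarz and H\"older inequalities, I need only the
operator monotonicity of the square root \cite[Chapter~V]{Bh97}: for
$M,N\geq0$,
\begin{equation}
M^2\leq N^2\quad\Longrightarrow\quad M\leq N .
\label{eq:sqrt}
\end{equation}
To recall why this holds, suppose that $(N-M)v=\mu v$ with $v\neq0$ and
$\mu<0$. Then
$0\leq\langle v,(N^2-M^2)v\rangle=\mu\langle v,(N+M)v\rangle$. This forces
$Mv=Nv=0$, contradicting $\mu v\neq0$.

\section{General statement for the data processing gap}\label{sec:gen}

For operators $X$ and $Y$ on $A$, define the sesquilinear form
\begin{multline}
G(X,Y)\equiv\Tr\{X^\dag\rho_A^{1/2}Y\sigma_A^{1/2}\}\\
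-\Tr\{X^\dag\rho_{AB}^{1/2}Y\sigma_{AB}^{1/2}\},
\end{multline}
so that $G(I,I)=\delta$. The next lemma is the monotonicity version of the
Wigner--Yanase--Lieb concavity theorem at exponent $1/2$ \cite{WY63,L73,U77}.
The proof is Petz's \cite{P86}, specialized to the square root.

\begin{lemma}\label{lem:pos}
If $\rho_{AB},\sigma_{AB}\geq0$, then $G(X,X)\geq0$ for every operator $X$
on $A$.
\end{lemma}

\begin{proof}
Since $G(X,X)$ is continuous in $\sigma_{AB}$, we may assume that
$\sigma_{AB}>0$. For $X$ on $A$ and $W$ on $AB$, set
\begin{gather}
V(X)\equiv X\sigma_A^{-1/2}\sigma_{AB}^{1/2},\\
S(W)\equiv\rho_{AB}^{1/2}W\sigma_{AB}^{-1/2},\quad
S_A(X)\equiv\rho_A^{1/2}X\sigma_A^{-1/2}.
\end{gather}
The maps $S$ and $S_A$ are positive semi-definite for the Hilbert--Schmidt
inner product, each being a product of commuting positive semi-definite left
and right multiplications. Tracing out $B$ gives
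$\Vert V(X)\Vert_2=\Vert X\Vert_2$ and
\begin{equation}
\Vert SV(X)\Vert_2=\Vert\rho_{AB}^{1/2}X\sigma_A^{-1/2}\Vert_2
=\Vert S_A(X)\Vert_2 .
\end{equation}
Hence $(V^\dag SV)^2\leq V^\dag S^2V=S_A^2$, and \eqref{eq:sqrt} gives
$V^\dag SV\leq S_A$. Finally, $G(X,X)$ is the expectation of $S_A-V^\dag SV$
in the vector $X\sigma_A^{1/2}$.
\end{proof}

\section{Application to Holevo's just-as-good fidelity}\label{sec:app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\begin{equation*}
K\equiv\rho_A^{1/2}\sigma_A^{-1/2},\quad
Z\equiv K\sigma_{AB}^{1/2},\quad
\varepsilon\equiv\Vert\rho_{AB}^{1/2}-Z\Vert_2 .
\end{equation*}
The support condition gives $\lambda\rho_{AB}\leq\sigma_{AB}$, and so
$\lambda\rho_A\leq\sigma_A$. Therefore $\Vert K\Vert_\infty\leq\lambda^{-1/2}$
and $K\sigma_A^{1/2}=\rho_A^{1/2}$. Also, $Z^\dag Z=\mathcal{R}^\sigma(\rho_A)$
and $\Vert Z\Vert_2^2=\Tr\{K\sigma_AK^\dag\}=1$.

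For every operator $X$ on $A$, we have the identity
\begin{align}
G(X,K)&=\Tr\{X^\dag\rho_A\}-\Tr\{X^\dag\rho_{AB}^{1/2}Z\}\nonumber\\
&=\big\langle\rho_{AB}^{1/2}X,\ \rho_{AB}^{1/2}-Z\big\rangle .
\label{eq:key}
\end{align}
Recall that $\rho_{AB}^{1/2}$ and $Z$ are unit vectors. Taking $X=I$ and then
$X=K$ in \eqref{eq:key} gives
\begin{align}
\operatorname{Re}G(I,K)&=1-\operatorname{Re}\langle\rho_{AB}^{1/2},Z\rangle
=\varepsilon^2/2,\\
G(K,K)&\leq\Vert\rho_{AB}^{1/2}K\Vert_2\,\varepsilon
\leq\varepsilon/\sqrt{\lambda}.\label{eq:KK}
\end{align}
By Lemma~\ref{lem:pos}, the Cauchy--Schwarz inequality applies to $G$:
\begin{equation}
\frac{\varepsilon^4}{4}\leq|G(I,K)|^2\leq G(I,I)\,G(K,K)
\leq\frac{\delta\,\varepsilon}{\sqrt{\lambda}} .
\end{equation}
Thus $\delta\geq\sqrt{\lambda}\,\varepsilon^3/4$, which also holds if
$\varepsilon=0$ because $\delta\geq0$. To finish, write
\begin{equation*}
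\rho_{AB}-Z^\dag Z=\rho_{AB}^{1/2}(\rho_{AB}^{1/2}-Z)
+(\rho_{AB}^{1/2}-Z)^\dag Z .
\end{equation*}
H\"older's inequality gives
$\Vert\rho_{AB}-\mathcal{R}^\sigma(\rho_A)\Vert_1\leq2\varepsilon$, and
\eqref{eq:main} follows.
\end{proof}

\medskip
If one omits the last estimate in \eqref{eq:KK} and uses
$\Vert\rho_{AB}^{1/2}K\Vert_2^2=\Tr\{\rho_A^2\sigma_A^{-1}\}$, then the same
proof gives, under the same hypotheses,
\begin{equation}
\delta\geq
\frac{\Vert\mathcal{R}^\sigma(\rho_A)-\rho_{AB}\Vert_1^3}
{32\sqrt{\Tr\{\rho_A^2\sigma_A^{-1}\}}} .
\end{equation}
Prefactors of this kind were introduced in \cite{GW20}.

It remains to justify the remark about normalization. Let $A$ and $B$ be
qubits, and for $0<a\leq b$ take
\begin{equation}
\rho_{AB}=|00\rangle\langle00|,\qquad
\sigma_{AB}=\operatorname{diag}(a,b)\otimes I_B .
\end{equation}
Then $\lambda=a$ and $\delta=(\sqrt2-1)\sqrt a$. The recovered state is
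$|0\rangle\langle0|\otimes I_B/2$, so that
$\Vert\mathcal{R}^\sigma(\rho_A)-\rho_{AB}\Vert_1=1$. For $a=b=10^{-6}$, the
left-hand side of \eqref{eq:wilde} is below $0.0005$, while the right-hand
side is $\pi^2/1728>0.005$. The discrepancy arises at the end of the proof of
\cite[Lemma~1]{W18}, where the norm of a purification of $\sigma$ is evaluated
as $\Tr\{\sigma\}$ instead of $\sqrt{\Tr\{\sigma\}}$. Restoring the square
root gives the coefficient on the right of \eqref{eq:compare}.

The same example, with $a\leq1/4$ and $b=1/2-a$, shows that the coefficient in
\eqref{eq:main} cannot exceed $(\sqrt2-1)\sqrt{\lambda}$, even for pairs of
states. Its dependence on $\lambda$ is therefore optimal up to a constant
factor.

\appendix

Because Theorem~\ref{thm:main} allows a singular $\sigma_{AB}$, the
Stinespring reduction used in \cite{W18} extends it directly to channels.

\begin{theorem}\label{thm:channel}
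Let $\mathcal{N}$ be a quantum channel between finite-dimensional systems, let
$\omega$ be a density operator, and let $\tau\geq0$ satisfy
$\supp(\omega)\subseteq\supp(\tau)$. Let $\lambda$ be the smallest non-zero
eigenvalue of $\tau$, and set
\begin{equation*}
\mathcal{P}(X)\equiv\tau^{1/2}\mathcal{N}^\dag
\big[\mathcal{N}(\tau)^{-1/2}X\mathcal{N}(\tau)^{-1/2}\big]\tau^{1/2}.
\end{equation*}
Then
\begin{multline}
\sqrt{F_H}(\mathcal{N}(\omega),\mathcal{N}(\tau))-\sqrt{F_H}(\omega,\tau)\\
\geq\frac{\sqrt{\lambda}}{32}
\big\Vert\mathcal{P}(\mathcal{N}(\omega))-\omega\big\Vert_1^3 .
\end{multline}
\end{theorem}

\begin{proof}
Choose an isometry $U$ into $AB$ with
$\mathcal{N}(X)=\Tr_B\{UXU^\dag\}$. Apply Theorem~\ref{thm:main} to
$\rho_{AB}=U\omega U^\dag$ and $\sigma_{AB}=U\tau U^\dag$, whose marginals on
$A$ are $\mathcal{N}(\omega)$ and $\mathcal{N}(\tau)$. Conjugation by $U$
preserves $F_H$, the trace norm, the non-zero eigenvalues, and the inclusion of
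supports. Since $\sigma_{AB}^{1/2}=U\tau^{1/2}U^\dag$ and
$U^\dag(X\otimes I_B)U=\mathcal{N}^\dag(X)$, we also have
$\mathcal{R}^\sigma(X)=U\mathcal{P}(X)U^\dag$. The claim follows.
\end{proof}

\medskip
As in \eqref{eq:compare}, Theorem~\ref{thm:channel} implies the channel
inequality in the appendix of \cite{W18} as printed when $\Tr\{\tau\}\geq1$.
For every $\tau$ as above, it implies the corrected version, with
$\sqrt{\Tr\{\tau\}}$ in place of $\Tr\{\tau\}$.

\end{document}
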